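\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Distributed Gradient Descent Converging at Every Communication Rate via Randomly Reset Timers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-agent optimization in which each agent follows the gradient flow for its own block of variables and broadcasts that block when a timer expires. Existing guarantees for such systems require frequent communication, small gains, or diagonal dominance. We show that none of these is needed if the timers are reset independently at random from nonincreasing densities, for example uniformly on $[0,\tau_{max}]$. For any number of agents and any $\tau_{max}$, the system converges almost surely on every coercive, differentiable, convex objective. On smooth, strongly convex objectives it converges exponentially, at a rate that involves neither the number of agents nor the global Lipschitz constant. For Poisson timers this rate is tight, up to an absolute constant, on every quadratic. Conversely, every bounded reset density supported in $[\tau_{min},\tau_{max}]$ with $\tau_{min}>0$ causes mean-square divergence on some strongly convex quadratic.
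\end{abstract}

\section{Introduction}
Many tasks in learning, networking and robotics ask a team of agents to minimize a common objective, with each agent controlling only some of the variables. Agents can often compute or move continuously, but they exchange messages only at isolated times. Hendrickson, Hustig-Schultz, Hale and Sanfelice~\cite{hhhs21} modeled this situation as a hybrid system driven by one shared timer with resets in $[\tau_{min},\tau_{max}]$. For a $\beta$-strongly convex objective with $K$-Lipschitz gradient, they proved exponential convergence when $0<\tau_{min}\le\tau_{max}<\beta^2/(3K^3)$. They left heterogeneous timers, other update laws and constraints for future work.

In this paper, we ask how rarely the agents may communicate. With a shared timer, some bound of order $1/K$ is unavoidable in general. Agents that cannot hear each other all correct the same error, and together they overshoot. Since $K$ can grow in proportion to the number of agents, each member of a larger team must then communicate more often or move more slowly.

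We show that this restriction can be removed entirely. In the algorithm we analyze, each agent runs the gradient flow for its own block, using its current value of that block and the last broadcast values of the others. It broadcasts when its own timer expires, and it draws the next timer value from a nonincreasing density. The algorithm uses no step size, triggering test, or problem constant. Progress that an agent has made but not yet announced acts as a velocity, and the hazard rate of its timer acts as a mass. A nonincreasing density is exactly what makes the resulting mechanical energy dissipate.

Our results are the following.
\begin{itemize}
\item First, at all communication rates, the agents almost surely approach the minimizers of any coercive, differentiable, convex objective over a product of closed convex sets. If the objective is only convex in each block separately, they approach its stationary points (Theorem~\ref{thm:as}).
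\item Second, under strong convexity the expected error decays like $e^{-\mu t/4}$, where $\mu\ge\beta/(1+\max_iT_iK_i)$. Here $T_i$ is the time scale of agent $i$'s timer and $K_i$ is the curvature within its own block. For Poisson timers and any unconstrained quadratic, the true exponent lies between $\mu/4$ and $4\mu$ (Theorem~\ref{thm:exp}).
\item Third, with Poisson timers, exponential convergence survives a transmission delay whose admissible size does not depend on the communication rates (Theorem~\ref{thm:delay}).
\item Fourth, the nonincreasing densities are exactly those for which the algorithm is a descent method in expectation (Theorem~\ref{thm:iff}). A dwell time $\tau_{min}>0$, the usual safeguard against Zeno behavior, destroys unconditional convergence. So does taking turns in a fixed order (Theorem~\ref{thm:dwell}).
\end{itemize}

In discrete time, block iterations tolerate arbitrary asynchrony under diagonal dominance~\cite{bt89}, and for linear iterations a condition of this type is necessary~\cite{cm69}. Without it, analyses typically restrict the delays or the step size~\cite{lw15,cct21,cm26}, or change the update rule~\cite{wu23}. Randomized coordinate descent~\cite{ll10,nesterov12} needs only the block curvatures, but it lets one block change at a time. It is the limit of our algorithm as broadcasts become very rare, and the centralized gradient flow is the opposite limit. Our theorems cover every rate in between, where all agents move at once on outdated information.

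Several ideas in our analysis have precedents. Kushner and Tobias~\cite{kt69} observed that sampling jitter can stabilize a system, and networks with independent renewal links are studied in~\cite{ahs13}. Mitliagkas et al.~\cite{mzhr16} showed that geometrically distributed staleness acts as momentum in expectation. Our energy is a stochastic, finite-population relative of the functional of Levin and Nohel~\cite{ln64} for delay equations with convex kernels.

The closest works are~\cite{hhhs21,hhhs25,kcm15,wse25}. The shared-timer model is extended to Polyak--\L{}ojasiewicz objectives in~\cite{hhhs25}, and a consensus-based flow with a bounded communication period is treated in~\cite{kcm15}. Weber, Strachan and Ebenbauer~\cite{wse25} study the same local flow as we do, for quadratics, with a separate Poisson clock on each link. They prove stability for sufficiently high rates, and they point out that computing their threshold is an obstacle in a fully distributed setting. We place one clock at each sender, and we find that there is then no threshold at all. To our knowledge, this is the first guarantee for time-triggered distributed gradient flow that holds for general convex objectives at every communication rate.

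Section~\ref{sec:prob} states the problem and the algorithm. Section~\ref{sec:prelim} collects probabilistic background, and Section~\ref{sec:model} gives the hybrid model. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:converse} gives the converse results. Section~\ref{sec:example} works through an example.

\section{Problem Statement and Algorithm Overview}\label{sec:prob}
This section describes the optimization problems we treat and the algorithm that the agents run.

\subsection{Problem Formulation}
There are $N$ agents, and agent $i$ owns the block $x_i\in\R^{n_i}$ of $x\in\R^n$. We write $\nabla_i$ for the gradient with respect to $x_i$, and $\|\cdot\|$ for the Euclidean or spectral norm. We also write $\|z\|_M^2=z^TMz$.

\begin{problem}
Given $L:\R^n\to\R$ and nonempty closed convex sets $X_i\subset\R^{n_i}$,
\[
\textnormal{minimize } L(x),\qquad x\in X:=X_1\times\dots\times X_N,
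\]
where only agent $i$ may change $x_i$, and each agent broadcasts at an arbitrarily low rate of its own choosing.
\end{problem}

\begin{assumption}\label{as:L}
The function $L$ is continuously differentiable and is convex in each block when the other blocks are fixed. Its sublevel sets in $X$ are bounded. \hfill$\triangle$
\end{assumption}

Let $L^*=\min_XL$ and $R(x)=x-\Pi_X(x-\nabla L(x))$, where $\Pi_X$ is the Euclidean projection. The zeros of $R$ are the stationary points of the problem. If $L$ is convex, they are its minimizers. For convergence rates we use a stronger assumption.

\begin{assumption}\label{as:sc}
The function $L$ is twice continuously differentiable and $\beta$-strongly convex for some $\beta>0$. There are matrices $M_i\succ0$ with $\nabla^2_{ii}L(x)\preceq M_i$ for all $x\in\R^n$. \hfill$\triangle$
\end{assumption}

Assumption~\ref{as:sc} implies Assumption~\ref{as:L}. With $K_i:=\|M_i\|$, it also implies that $\nabla L$ has a Lipschitz constant $K\le\sum_iK_i$. This bound cannot be improved in general.

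\subsection{Algorithmic Framework}
Let $\eta_i$ be the value that agent $i$ last broadcast. Agent $i$ knows the point
\[
y^i:=(\eta_1,\dots,\eta_{i-1},x_i,\eta_{i+1},\dots,\eta_N),
\]
and it follows the projected gradient flow
\begin{equation}\label{eq:flow}
\dot x_i\in-\nabla_iL(y^i)-\mathcal N_i(x_i),
\end{equation}
where $\mathcal N_i$ is the normal cone of $X_i$. Without constraints, this is $\dot x_i=-\nabla_iL(y^i)$. The law in~\cite{hhhs21} uses $\nabla_iL(\eta)$ instead, and we return to it in Proposition~\ref{prop:held}.

\begin{algorithm}[h]
\caption{Distributed Gradient Descent with Random Timers (agent $i$)}\label{alg}
Initialization: choose $x_i,\eta_i\in X_i$, share $\eta_i$, and draw $\tau_i$ from the density $f_i$\;
\While{true}{
let $x_i$ follow~\eqref{eq:flow} and let $\dot\tau_i=-1$\;
\If{$\tau_i=0$}{
broadcast $x_i$, so that $\eta_i$ becomes $x_i$\;
draw a new $\tau_i$ from $f_i$\;}}
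\end{algorithm}

A broadcast reaches all agents whose partial gradients depend on the sender's block. Except in Theorem~\ref{thm:delay}, it arrives at once, as in~\cite{hhhs21}.

\section{Stochastic Hybrid System Preliminaries}\label{sec:prelim}
We recall some standard facts on renewal processes; see~\cite{asmussen03,davis93}. For a bounded probability density $f$ on $[0,\infty)$, let
\[
S(a)=\int_a^\infty f(s)\,ds,\qquad b=\sup\{a:S(a)>0\},\qquad h(a)=\frac{f(a)}{S(a)}\quad(0\le a<b).
\]
The function $h$ is the \emph{hazard rate}. The \emph{age} of a timer is the time since its last reset. A timer may be started at any age $a<b$, meaning that its current interval is conditioned to exceed $a$. If $f$ has finite mean $m$, then $\pi(da)=S(a)\,da/m$ is a stationary law for the age, and the age converges in law to $\pi$.

Consider $N$ independent timers, with ages $a_i(t)$ and event counts $J_i(t)$. Let $\F_t$ be the history of the ages up to time $t$. It does not reveal the time remaining on any timer. The ages form a strong Markov process. Almost surely, no two timers expire together, and both $J_i(t)$ and $h_i(a_i(t))$ are bounded on bounded intervals. Each process $J_i(t)-\int_0^th_i(a_i(s))\,ds$ is a martingale. We abbreviate $h_i(a_i(t))$ to $h_i$.

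Let $Z$ be an adapted, right-continuous process of locally bounded variation, with $Z(0)$ deterministic. Suppose that, as measures in time,
\[
dZ\le\dot Z\,dt+\sum_i\Delta_iZ\,dJ_i,
\]
where $\dot Z$ and $\Delta_iZ$ are predictable and have locally bounded paths. We define the \emph{drift}
\[
\G Z:=\dot Z+\sum_ih_i\,\Delta_iZ .
\]

\begin{lemma}\label{lem:dynkin}
The process $Z(t)-\int_0^t\G Z\,ds$ is the sum of a local martingale and a nonincreasing adapted process. If $Z\ge0$ and $\G Z\le-\rho Z$ for some $\rho\ge0$, then $e^{\rho t}Z(t)$ is a supermartingale.
\end{lemma}
\noindent\emph{Proof:} The local martingale is $\sum_i\int\Delta_iZ\,(dJ_i-h_i\,dt)$. For the second claim, apply the first to $e^{\rho t}Z$, localize, and use Fatou's lemma. \hfill$\blacksquare$

\section{Hybrid System Model}\label{sec:model}
We now specify the timers, assemble the agents into one system, and check that its solutions exist for all time.

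\subsection{Mechanism Generating the Broadcasts}
\begin{assumption}\label{as:timer}
All timer resets are independent. Those of agent $i$ have a bounded, right-continuous, nonincreasing density $f_i$ on $[0,\infty)$, and $h_i\ge1/T_i$ on $[0,b_i)$ for some $T_i<\infty$. \hfill$\triangle$
\end{assumption}

There is no upper limit on the $T_i$. The hazard bound holds for every nonincreasing density supported in $[0,T_i]$, because then $S_i(a)\le(T_i-a)f_i(a)$. The uniform density is an example. Another is the exponential density with mean $T_i$, for which $h_i\equiv1/T_i$. In that case we speak of \emph{Poisson timers}.

Since $dh_i=df_i/S_i+h_i^2\,da$, the monotonicity of $f_i$ is equivalent to
\begin{equation}\label{eq:riccati}
dh_i\le h_i^2\,da .
\end{equation}

\subsection{Combined Hybrid System}
The system $\mathcal H$ has state $(x,\eta,a)\in X\times X\times\prod_i[0,b_i)$ and dynamics
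\begin{align*}
&\text{flow:} && x_i\text{ obeys~\eqref{eq:flow}},\quad\dot\eta_i=0,\quad\dot a_i=1\qquad\text{for all }i,\\
&\text{jump of agent $i$, at rate $h_i(a_i)$:} && \eta_i^+=x_i,\quad a_i^+=0 .
\end{align*}
A jump leaves all other components unchanged. In particular, a jump of agent $i$ replaces $\eta$ by $y^i$. Throughout, we write
\[
v_i:=x_i-\eta_i,\qquad G_i:=\nabla_iL(y^i).
\]

\subsection{Existence of Solutions}
\begin{lemma}[Existence of Solutions]\label{lem:exist}
Let Assumption~\ref{as:L} hold, and let the timers be independent with bounded reset densities. From each initial state, $\mathcal H$ almost surely has a unique solution, which is defined for all $t\ge0$ and is not Zeno. For almost every $t$ we have $\dot x_i=-G_i-\nu_i$ with $\nu_i\in\mathcal N_i(x_i)$, and
\begin{equation}\label{eq:speed}
\ip{G_i}{\dot x_i}=-\|\dot x_i\|^2,\qquad\|x_i-\Pi_{X_i}(x_i-G_i)\|\le\|\dot x_i\|\le\|G_i\| .
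\end{equation}
\end{lemma}
\noindent\emph{Proof:} Each bounded interval contains finitely many jumps. Between jumps,~\eqref{eq:flow} is the gradient flow of a proper, closed, convex function of $x_i$. By~\cite[Thm.~3.1]{brezis73}, it has a unique global Lipschitz solution, whose velocity is the least-norm element of the right side of~\eqref{eq:flow}. Thus $\nu_i$ is the projection of $-G_i$ onto the cone $\mathcal N_i(x_i)$, and $\ip{\nu_i}{\dot x_i}=0$. This gives the identity and the upper bound. The lower bound holds because $x_i=\Pi_{X_i}(x_i+\nu_i)$ and projections are nonexpansive. \hfill$\blacksquare$

Under Assumption~\ref{as:sc}, $\nabla L$ grows at most linearly. Gr\"onwall's inequality then bounds $x$ and $\eta$ on bounded intervals by constants that do not depend on the timers.

\section{Convergence Analysis}\label{sec:conv}
We first find an energy that dissipates at every communication rate, and we deduce almost sure convergence. We then add a cross term to obtain a strict Lyapunov function and an exponential rate.

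\subsection{An Energy Inequality for $\mathcal H$}
Define
\[
\ell:=L(\eta)-L^*,\qquad U:=\ell+\frac12\sum_ih_i(a_i)\|v_i\|^2,
\]
and
\[
B_i:=L(\eta)-L(y^i)+\ip{G_i}{v_i},\qquad D:=\sum_ih_i\big(B_i+\ip{\nu_i}{v_i}\big).
\]
The points $\eta$ and $y^i$ differ only in block $i$, so convexity in that block gives $B_i\ge0$. Also $\ip{\nu_i}{v_i}\ge0$, because $\eta_i\in X_i$. Hence $D\ge0$.

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{as:L} hold, and let the timers be independent with bounded nonincreasing reset densities. Then $U$ has drift $\G U=-D$, and it is a nonnegative supermartingale.
\end{lemma}
\noindent\emph{Proof:} During flows, $\eta$ is constant and $\dot v_i=\dot x_i$. By~\eqref{eq:riccati}, we may take
\[
\dot U=\sum_i\Big(h_i\ip{v_i}{\dot x_i}+\tfrac12h_i^2\|v_i\|^2\Big).
\]
A jump of agent $i$ sends $\eta$ to $y^i$ and $v_i$ to zero, and it leaves the other $v_j$ and $a_j$ unchanged. Therefore
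\begin{equation}\label{eq:jump}
\Delta_iU=L(y^i)-L(\eta)-\tfrac12h_i\|v_i\|^2 .
\end{equation}
The terms in $h_i^2$ cancel in the drift, which leaves
\[
\G U=\sum_ih_i\big(L(y^i)-L(\eta)+\ip{v_i}{\dot x_i}\big)=-D .
\]
Lemma~\ref{lem:dynkin} completes the proof. \hfill$\blacksquare$

No term coupling two different agents appears in this computation. For Poisson timers the $h_i$ are constant, so the second term of $\dot U$ can be dropped. Whatever the flow $\dot x$, we then have the exact drift
\begin{equation}\label{eq:poisson}
\G U=\sum_ih_i\big(L(y^i)-L(\eta)+\ip{v_i}{\dot x_i}\big)-\tfrac12\|q\|^2,\qquad q_i:=h_i\|v_i\| .
\end{equation}

\subsection{Almost Sure Convergence}
\begin{theorem}[Convergence at Every Communication Rate]\label{thm:as}
Let Assumptions~\ref{as:L} and~\ref{as:timer} hold. From every initial state, almost surely, $x(t)$ and $\eta(t)$ are bounded and the distance from $x(t)$ to the set of stationary points tends to zero. If $L$ is convex, then $L(x(t))\to L^*$ almost surely. Moreover, for every $\lambda>0$,
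\[
\PP\Big(\sup_{t\ge0}\ell(t)\ge\lambda\Big)\le\frac{U(0)}\lambda ,
\]
and $U(0)=\ell(0)$ when $x(0)=\eta(0)$.
\end{theorem}
\noindent\emph{Proof:} By Lemma~\ref{lem:energy}, $U$ satisfies the maximal inequality for nonnegative supermartingales, and it converges almost surely. This gives the probability bound. It also gives boundedness, since $\ell\le U$ and $\|v_i\|^2\le2T_iU$. As $R$ is continuous, it remains to show that $R(x(t))\to0$.

Fix $C,\varepsilon>0$. There is an $r$ such that $U\le C$ forces every block of $x$ and $\eta$ to have norm at most $r$. Let $\mathcal K$ be the product of the closed balls of radius $r+1$, and let $\Lambda=1+\max_{\mathcal K}\|\nabla L\|$.

Let $\sigma$ be a stopping time, and work on the event that $\sigma<\infty$, $U(\sigma)\le C$ and $\|R(x(\sigma))\|\ge\varepsilon$. Some block $i$ of $R(x(\sigma))$ has squared norm at least $\varepsilon^2/N$. By~\eqref{eq:speed}, on $[\sigma,\sigma+1/\Lambda]$ all the points $y^j$ stay in $\mathcal K$ and all speeds are at most $\Lambda$.

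For small $s>0$, let $A_\sigma$ be the event that every agent's next broadcast falls in $(\sigma,\sigma+s^2]$ and its following broadcast falls in $(\sigma+s,\sigma+2s]$. By Assumption~\ref{as:timer},
\[
\PP(A_\sigma\mid\F_\sigma)\ge\prod_j\big(1-e^{-s^2/T_j}\big)\,s\,f_j(2s)>0 .
\]
On $A_\sigma$, throughout $[\sigma+s^2,\sigma+2s]$, each block of $y^i$ is within $2s\Lambda$ of the same block of $x(\sigma)$. On that interval we therefore have $G_i=\nabla_iL(x(\sigma))+o(1)$ and, by~\eqref{eq:speed}, $\|\dot x_i\|^2\ge\varepsilon^2/N-o(1)$. Here $o(1)$ tends to zero with $s$, uniformly in the state, because $\nabla L$ is uniformly continuous on $\mathcal K$.

Let $t'<t''$ be these two broadcast times of agent $i$. By~\eqref{eq:jump}, $B_i\ge0$ and~\eqref{eq:speed}, the jump of $U$ at $t''$ is at most
\[
\int_{t'}^{t''}\ip{G_i(t'')}{\dot x_i(t)}\,dt\le\Lambda^2s^2-(s-s^2)\Big(\frac{\varepsilon^2}N-o(1)\Big).
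\]
Fix a deterministic $s$ so small that this is at most $-s\varepsilon^2/(2N)$.

Set $\sigma_0=0$ and $\sigma_{k+1}=\inf\{t\ge\sigma_k+2s:\|R(x(t))\|\ge\varepsilon\}$. On the event
\[
\Big\{\sup_tU(t)\le C,\ \ \limsup_{t\to\infty}\|R(x(t))\|>\varepsilon\Big\},
\]
all the $\sigma_k$ are finite. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $A_{\sigma_k}$ occur almost surely on this event. Then $U$ has jumps of a fixed size at arbitrarily late times, so it does not converge. The event is therefore null. Letting $C\to\infty$ and $\varepsilon\to0$ along sequences finishes the proof. \hfill$\blacksquare$

\subsection{Bounds on the Lyapunov Function}
For the rest of this section, let Assumption~\ref{as:sc} hold. Let $x^*$ be the minimizer and put $\zeta:=\eta-x^*$. Define
\begin{equation}\label{eq:mu}
P:=\diag(I+T_iM_i),\qquad\mu:=\max\{\mu':\nabla^2L(x)\succeq\mu'P\text{ for all }x\}\ \ge\ \frac{\beta}{1+\max_iT_iK_i}.
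\end{equation}
Taking diagonal blocks gives $M_i\succeq\mu(I+T_iM_i)$. This and strong convexity yield
\begin{equation}\label{eq:basic}
\mu\le1/T_i\le h_i,\qquad\tfrac\mu2\|v_i\|^2\le B_i,\qquad\tfrac\mu2\|\zeta\|^2\le\ell .
\end{equation}

\begin{lemma}\label{lem:V}
Let Assumptions~\ref{as:sc} and~\ref{as:timer} hold. For $0<c\le1/4$, set
\[
V:=U+c\mu W,\qquad W:=\tfrac12\|x-x^*\|^2-\tfrac12\|v\|^2=\tfrac12\|\zeta\|^2+\ip\zeta v .
\]
Then $\frac34U\le V\le\frac32U$ and
\begin{equation}\label{eq:GV}
\G V\le-c\mu V-\tfrac c4\mu^2\|\zeta\|^2 .
\end{equation}
\end{lemma}
\noindent\emph{Proof:} We have $-\frac12\|v\|^2\le W\le\|\zeta\|^2+\frac12\|v\|^2$. By~\eqref{eq:basic}, this gives $-U\le\mu W\le2U$, which proves the first claim. It also gives
\begin{equation}\label{eq:muV}
\mu V\le\mu\ell+(1+c)D+c\mu^2\|\zeta\|^2 .
\end{equation}

During flows $\dot W=\ip\zeta{\dot x}$, and at jumps $\Delta_iW=\frac12\|v_i\|^2$. With $e_i:=G_i-\nabla_iL(\eta)$, we obtain
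\[
\G W=-\ip\zeta{\nabla L(\eta)}-\sum_i\ip{\zeta_i}{e_i}-\sum_i\ip{\zeta_i}{\nu_i}+\frac12\sum_ih_i\|v_i\|^2 .
\]
We bound the four terms in order. By~\eqref{eq:mu},
\[
\ip\zeta{\nabla L(\eta)}\ge\ell+\frac\mu2\|\zeta\|^2+\frac\mu2\sum_iT_i\|\zeta_i\|_{M_i}^2 .
\]
As a function of block $i$, $L$ is convex with Hessian at most $M_i$. The standard cocoercivity inequality therefore gives $\frac12\|e_i\|^2_{M_i^{-1}}\le B_i$. Hence
\[
-\ip{\zeta_i}{e_i}\le\frac{\mu T_i}2\|\zeta_i\|^2_{M_i}+\frac{B_i}{\mu T_i}\le\frac{\mu T_i}2\|\zeta_i\|^2_{M_i}+\frac{h_iB_i}\mu .
\]
Next, $\zeta_i=(x_i-x_i^*)-v_i$ and $\ip{\nu_i}{x_i-x_i^*}\ge0$, so
\[
-\ip{\zeta_i}{\nu_i}\le\ip{\nu_i}{v_i}\le\frac{h_i}{\mu}\ip{\nu_i}{v_i}.
\]
Finally, $\frac12h_i\|v_i\|^2\le h_iB_i/\mu$. Adding these bounds gives
\begin{equation}\label{eq:GW}
\mu\,\G W\le-\mu\ell-\tfrac12\mu^2\|\zeta\|^2+2D .
\end{equation}
Combining Lemma~\ref{lem:energy} with~\eqref{eq:muV} and~\eqref{eq:GW}, we find
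\[
\G V+c\mu V\le-(1-3c-c^2)D-\Big(\frac c2-c^2\Big)\mu^2\|\zeta\|^2 .
\]
For $c\le1/4$, this implies~\eqref{eq:GV}. \hfill$\blacksquare$

\subsection{Exponential Convergence}
\begin{theorem}[Exponential Convergence and Its Rate]\label{thm:exp}
Let Assumptions~\ref{as:sc} and~\ref{as:timer} hold, and let $\mu$ be given by~\eqref{eq:mu}.
\begin{enumerate}
\item[(a)] From every initial state and for all $t\ge0$,
\[
\E\,U(t)\le2e^{-\mu t/4}\,U(0).
\]
Here $U\ge L(\eta)-L^*$ and $U\ge\frac\mu4\|x-x^*\|^2$. In addition, $\sup_te^{\mu t/4}U(t)<\infty$ almost surely.
\item[(b)] Suppose that $X=\R^n$, that $L$ is quadratic with Hessian $Q$, that $M_i=Q_{ii}$, and that the timers are Poisson with means $T_i$. Then there is an initial state for which $\E\,\ell(t)\ge e^{-4\mu t}\ell(0)>0$ for all $t\ge0$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} (a) Take $c=1/4$. By Lemmas~\ref{lem:dynkin} and~\ref{lem:V}, $e^{\mu t/4}V$ is a nonnegative supermartingale, and $\frac34U\le V\le\frac32U$. This gives both decay statements. By~\eqref{eq:basic}, $\|x-x^*\|^2\le2\|\zeta\|^2+2\|v\|^2\le4U/\mu$.

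(b) Let $T=\diag(T_iI)$ and $M=\diag(M_i)$. Here $\dot x=-Q\zeta-Mv$. The means $\bar\zeta=\E\zeta$ and $\bar v=\E v$ therefore satisfy
\[
\bar\zeta'=T^{-1}\bar v,\qquad\bar v'=-Q\bar\zeta-M\bar v-T^{-1}\bar v .
\]
Eliminating $\bar v$ gives the damped oscillator
\[
T\bar\zeta''+P\bar\zeta'+Q\bar\zeta=0 .
\]
Each eigenvalue $y$ of $T_iM_i$ satisfies $\mu T_i(1+y)\le y\le(1+y)^2/4$, so $4\mu T\preceq P$. Choose $z\ne0$ with $Qz=\mu Pz$. The symmetric matrix $s^2T+sP+Q$ is positive definite at $s=0$. At $s=-2\mu$, its quadratic form at $z$ equals $\mu z^T(4\mu T-P)z\le0$. Hence for some $s\in[-2\mu,0)$ it has a null vector $z'\ne0$. Start from $\zeta=z'$ and $v=sTz'$. Then $\bar\zeta(t)=e^{st}z'$, and Jensen's inequality gives $\E\,\ell(t)\ge e^{2st}\ell(0)$. \hfill$\blacksquare$

The rate has a simple meaning. Let all $T_i$ equal $T_0$, and let $\beta$ and $\gamma$ be the largest constants with $\nabla^2L\succeq\beta I$ and $\nabla^2L\succeq\gamma\diag(M_i)$. Then
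\[
\max\Big\{\frac1\beta,\frac{T_0}\gamma\Big\}\le\frac1\mu\le\frac1\beta+\frac{T_0}\gamma .
\]
The term $1/\beta$ is the time constant of the centralized gradient flow. The term $T_0/\gamma$ is the time constant of randomized block coordinate descent~\cite{nesterov12} with the same broadcast rate and instantaneous computation. Up to an absolute constant, the costs of finite computing speed and of rare communication simply add.

\subsection{Held Gradients and Transmission Delays}
The same Lyapunov function handles two variants of~\eqref{eq:flow}. In both, existence of solutions and deterministic bounds on bounded intervals follow as in Section~\ref{sec:model}.

The first variant is the law of~\cite{hhhs21}. It can overshoot even with one agent, so it needs a condition on the rates. With Poisson timers, that condition is purely local.

\begin{proposition}\label{prop:held}
Let Assumption~\ref{as:sc} hold, let the timers be independent and Poisson with means $T_i$, and replace $\nabla_iL(y^i)$ by $\nabla_iL(\eta)$ in~\eqref{eq:flow}. If $\varepsilon:=1-\max_iT_iK_i>0$, then $\E\,U(t)\le2e^{-\varepsilon\mu t/4}U(0)$.
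\end{proposition}
\noindent\emph{Proof:} Let $D'=\frac12\|q\|^2+\sum_ih_i\ip{\nu_i}{v_i}$. Since $L(y^i)-L(\eta)-\ip{\nabla_iL(\eta)}{v_i}\le\frac{K_i}2\|v_i\|^2$, equation~\eqref{eq:poisson} gives $\G U\le-\varepsilon D'$. The terms $e_i$ are now absent from $\G W$, and $\mu h_i\|v_i\|^2\le q_i^2$. Hence~\eqref{eq:muV} and~\eqref{eq:GW} hold with $D'$ in place of $D$. For $c=\varepsilon/4$ we have $\varepsilon-3c-c^2\ge0$, so $\G V\le-c\mu V$. Now apply Lemma~\ref{lem:dynkin}. \hfill$\blacksquare$

In the second variant, each broadcast takes time $d$ to arrive. Agent $i$ then uses its current $x_i(t)$ together with $\eta_j(t-d)$ for $j\ne i$, where $\eta(t)=\eta(0)$ for $t<0$. Let $K_{ij}=\sup_x\|\nabla^2_{ij}L(x)\|$ for $i\ne j$, let $K_{ii}=0$, and let $\bar K$ be the spectral norm of the matrix $(K_{ij})$.

\begin{theorem}[Robustness to Delay]\label{thm:delay}
Let Assumption~\ref{as:sc} hold, let the timers be independent and Poisson with arbitrary means $T_i$, and suppose that $\bar Kd<1/2$. Choose $c\in(0,1/4]$ with $\bar Kd\,\big(1+(1+c)e^{c\mu d}\big)\le1$. Then the delayed system satisfies $\E\,U(t)\le2e^{-c\mu t}U(0)$.
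\end{theorem}
\noindent\emph{Proof:} Now $\dot x_i=-G_i-\nu_i+w_i$, where
\[
\|w_i(t)\|\le\sum_{j\ne i}K_{ij}\|\eta_j(t)-\eta_j(t-d)\| .
\]
The only property of $\nu_i$ used in Lemma~\ref{lem:V} is that it lies in $\mathcal N_i(x_i)$. Repeating that proof with~\eqref{eq:poisson} gives
\begin{equation}\label{eq:delay}
\G V\le-c\mu V-\tfrac c4\mu^2\|\zeta\|^2-\tfrac12\|q\|^2+\sum_ip_i\|w_i\|,\qquad p_i:=q_i+c\mu\|\zeta_i\| .
\end{equation}

For $s<0$, set $q(s)=0$ and $\F_s=\F_0$. The path of $x$ on $[0,t]$ is $\F_{t-d}$-measurable. Given $\F_{t-d}$, the path of $\eta_j$ on $(t-d,t]$ therefore depends only on timer $j$, so these paths are conditionally independent. Also, $\|\eta_j(t)-\eta_j(t-d)\|$ is at most the total size of the jumps of $\eta_j$ in $(t-d,t]$. That total has the same conditional mean as $\int_{t-d}^tq_j\,ds$. Thus, for $j\ne i$,
\[
\E\big[p_i(t)\,\|\eta_j(t)-\eta_j(t-d)\|\big]\le\int_{t-d}^t\E[p_i(t)q_j(s)]\,ds .
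\]
Summing with weights $K_{ij}$ and applying Young's inequality gives
\[
\E\sum_ip_i\|w_i\|\le\frac{\bar Kd}2\,\E\big[\|q(t)\|^2+c\mu^2\|\zeta(t)\|^2\big]+\frac{(1+c)\bar K}2\int_{t-d}^t\E\|q(s)\|^2ds .
\]
The term in $\zeta$ is absorbed in~\eqref{eq:delay}, because $\bar Kd<1/2$.

All integrands are bounded on bounded intervals, so the local martingale that Lemma~\ref{lem:dynkin} associates with $e^{c\mu t}V$ has mean zero. Integrating, and exchanging the order of the double integral, we obtain
\[
e^{c\mu t}\,\E V(t)\le V(0)-\frac12\Big(1-\bar Kd\big(1+(1+c)e^{c\mu d}\big)\Big)\int_0^te^{c\mu s}\,\E\|q(s)\|^2ds\le V(0).
\]
The claim follows from $\frac34U\le V\le\frac32U$. \hfill$\blacksquare$

\section{Necessity of the Timer Conditions}\label{sec:converse}
Independent timers never expire together, and one might expect this alone to prevent overshoot. The next two results show that the shape of the density matters.

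\subsection{Characterization of Descent}
\begin{theorem}\label{thm:iff}
Let $f$ be a bounded probability density on $(0,\infty)$ with finite mean. The following are equivalent.
\begin{enumerate}
\item[(i)] The density $f$ agrees almost everywhere with a nonincreasing function.
\item[(ii)] Whenever Assumption~\ref{as:L} holds, all resets are drawn independently from $f$, and $x(0)=\eta(0)$, we have $\E L(\eta(\sigma))\le L(\eta(0))$ for all initial ages and all bounded stopping times $\sigma$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} Lemma~\ref{lem:energy} and optional stopping show that (i) implies (ii).

Suppose that (i) fails. We claim that some $w\in C_c^\infty(0,\infty)$ has $\int fw\dot w\,dt<0$. If not, take any nonnegative $\varphi\in C_c^\infty(0,\infty)$ and a cutoff $\psi\in C_c^\infty(0,\infty)$ equal to $1$ on its support. Using $w=\psi\sqrt{\varphi+\delta}$ and letting $\delta\to0$ gives $\int f\dot\varphi\,dt\ge0$. Then $f'\le0$ as a distribution, which is (i). So fix such a $w$, with support in $(0,\Theta)$.

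We now build a network in which the other agents act as a clock and steer agent $0$ approximately along $w$. Agent $0$ starts at age zero. The clock agents start at independent ages with law $\pi$. For a clock agent with age $a(t)$, let $\theta(t)=\max\{t-a(t),0\}$. This is the time of its latest broadcast, or zero if there has been none. Its mean
\[
\bar\theta(t)=\int\max\{t-a,0\}\,\pi(da)
\]
is continuous and strictly increasing. Given $\delta>0$, the Weierstrass theorem therefore provides $c_0,\dots,c_r$ with $|\sum_kc_k\bar\theta(t)^k-\dot w(t)|\le\delta$ on $[0,\Theta]$.

Take $p$ groups of $r$ clock agents, with scalar variables $x'=(x_{l,j})$. For $\varepsilon>0$, define
\[
\Phi(z)=\frac1p\sum_{l=1}^p\sum_{k=0}^rc_k\prod_{j=1}^kz_{l,j},\qquad L(x)=-x_0\,\Phi(x'/\varepsilon)-\varepsilon\sum_{l,j}x_{l,j}.
\]
This $L$ is affine in each variable. Let each $X_i$ be a compact interval, large enough that the bounded motion described next stays in its interior. Then Assumption~\ref{as:L} holds.

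Start from $x=\eta=0$. Let $\tau$ be the first broadcast time of agent $0$, and let $\sigma=\min\{\tau,\Theta\}$. Before $\sigma$ we have $\eta_0=0$, so $x_{l,j}(t)=\varepsilon t$ and $\eta_{l,j}(t)=\varepsilon\theta_{l,j}(t)$. Thus $\dot x_0(t)=\phi(t):=\Phi(\theta(t))$. The process $\phi$ is independent of $\tau$ and does not depend on $\varepsilon$. Consequently,
\[
\E L(\eta(\sigma))\ge-\int_0^\Theta f(t)\,\E\Big[\phi(t)\int_0^t\phi(s)\,ds\Big]dt-\varepsilon^2pr\,\Theta .
\]
Now $\phi(t)$ is an average of $p$ independent bounded variables, each with mean $\sum_kc_k\bar\theta(t)^k$. As $p\to\infty$ and then $\delta\to0$, the first term tends to $-\int fw\dot w\,dt>0$. Fix $\delta$ and $p$ so that it is positive, and then take $\varepsilon$ small. This gives $\E L(\eta(\sigma))>0=L(\eta(0))$. The inequality holds on average over the initial ages, so it holds for some fixed choice of them. \hfill$\blacksquare$

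\subsection{Divergence under a Dwell Time}
When resets are bounded away from zero, convergence itself fails, even for quadratics.

\begin{theorem}\label{thm:dwell}
Let $f$ be a bounded density supported in $[\tau_{min},\tau_{max}]$, where $\tau_{min}>0$. There are $\beta,\lambda,\kappa,c>0$ such that the following holds for all large $N$. Let $N$ scalar agents minimize
\[
L(x)=\frac\beta2\|x\|^2+\frac\lambda{2N}\Big(\sum_ix_i\Big)^2
\]
over $\R^N$, using independent timers with reset density $f$ and stationary initial ages. Then the solution from $x(0)=\eta(0)=(1,\dots,1)$ satisfies
\[
\E\big[\|x(t)\|^2+\|\eta(t)\|^2\big]\ge c\,e^{\kappa t}\qquad\text{for all }t\ge0 .
\]
The same conclusion holds, with suitable constants, if the agents broadcast in cyclic order at equally spaced times, each with period $\tau_{max}$.
\end{theorem}
\noindent\emph{Proof:} The proof is given in the appendix. \hfill$\blacksquare$

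Theorems~\ref{thm:exp} and~\ref{thm:dwell} together settle the case of independent uniform resets on a nondegenerate interval $[\tau_{min},\tau_{max}]$. Algorithm~\ref{alg} converges in mean square for every network and every objective satisfying Assumption~\ref{as:sc}, uniformly over the initial ages when $x(0)=\eta(0)$, if and only if $\tau_{min}=0$. The value of $\tau_{max}$ plays no role.

\section{Analytical Example}\label{sec:example}
Consider $N\ge2$ scalar agents and
\[
L(x)=\tfrac12\|x\|^2+\tfrac12\Big(\sum_ix_i\Big)^2 .
\]
Here $\beta=1$, $K=N+1$ and $K_i=2$. The Hessian is not diagonally dominant for $N\ge4$. The guarantee of~\cite{hhhs21} requires $\tau_{max}<1/(3(N+1)^3)$.

First let the agents share a timer of period $\tau$ and scale their gradients by a gain $g>0$. One round multiplies the all-ones direction by $1-(N+1)\theta$ and its orthogonal complement by $1-\theta$. For held gradients $\theta=g\tau$, and for~\eqref{eq:flow} $\theta=(1-e^{-2g\tau})/2$. At unit gain, both laws diverge once $\tau$ exceeds roughly $2/N$. No choice of $g$ and $\tau$ gives a contraction factor below $N/(N+2)$. Reducing the error by a factor $\varepsilon$ therefore takes at least of order $N\log(1/\varepsilon)$ broadcasts per agent in the worst case.

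Randomizing the shared timer does not remove the instability. If $g=1$ and $\tau$ is uniform on $[0,1]$, then $\theta$ has a bounded density, so $\E\log|1-(N+1)\theta|=\log N+O(1)$. For large $N$, the solution starting from the all-ones vector diverges almost surely, by the law of large numbers.

Now give each agent its own timer, uniform on $[0,1]$, and keep the unit gain. Then $\mu=1/3$, and for $x(0)=\eta(0)$ Theorem~\ref{thm:exp} gives
\[
\E L(\eta(t))\le2e^{-t/12}L(\eta(0))\qquad\text{for every }N .
\]
Each agent needs only $O(\log(1/\varepsilon))$ broadcasts in expectation.

\section{Conclusion}
We showed that distributed gradient flow needs no minimum communication rate when agents reset their timers independently from nonincreasing densities. The result allows constraints and heterogeneous timers. Its exponential rate is tight up to an absolute constant for Poisson timers, and it fails under a dwell time.

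Three questions remain open. First, the analysis uses the fact that all recipients hold the same copy of each block, so it does not cover independent clocks or losses on individual links. Second, Theorem~\ref{thm:iff} characterizes descent, and some densities that are not monotone and have no dwell time may still give convergence on all convex problems. Third, our rate is not accelerated. It would be interesting to obtain accelerated rates, as in~\cite{even21}, while keeping the agents free of problem constants.

\appendix
\noindent\emph{Proof of Theorem~\ref{thm:dwell}:} Let $b=\tau_{max}$, let $\pi$ be the stationary age law, and put $\hat\pi(s)=\int e^{-sa}\pi(da)$. For the cyclic schedule, let $\pi$ be uniform on $[0,b]$.

\emph{Step 1: an unstable delay equation.} We claim that, for some $\omega>0$, the real and imaginary parts of $\hat\pi(\mathrm i\omega)$ are both negative. For the cyclic schedule, take any $\omega$ with $\sin(\omega b)=-1$. For a density $f$ with mean $m$, every $\omega>0$ satisfies
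\[
\operatorname{Im}\hat\pi(\mathrm i\omega)=-\frac1{m\omega}\int f(a)(1-\cos\omega a)\,da<0 .
\]
Suppose that the real part were never negative. Then the continuous, compactly supported function $S(|t|)$ would have a nonnegative, and hence integrable, Fourier transform. Fourier inversion would give $S(t)<S(0)$ for all $t>0$. This contradicts $S(\tau_{min})=1$ and proves the claim.

Let $s_0=\alpha+\mathrm i\omega$. For small $\alpha>0$, the numbers
\[
\lambda=-\frac{\omega}{\operatorname{Im}\hat\pi(s_0)},\qquad\beta=-\alpha-\lambda\operatorname{Re}\hat\pi(s_0)
\]
are positive, and $s_0$ is a zero of the entire function $\chi(s)=s+\beta+\lambda\hat\pi(s)$. Choose $\kappa\in(0,\alpha)$ such that $\chi$ has no zero on the line $\operatorname{Re}s=\kappa$. Define
\[
\mathcal Ty(t)=\dot y(t)+\beta y(t)+\lambda\int y(t-a)\,\pi(da).
\]
If $y$ is Lipschitz and compactly supported, the bilateral Laplace transform of $\mathcal Ty$ is $\chi\hat y$. On the line $\operatorname{Re}s=\kappa$, the function $\chi'$ is bounded and $|\chi(s)|$ is at least a constant times $1+|s|$. So $1/\chi$ and its derivative are square integrable there, and $1/\chi$ is the Fourier transform of an integrable function. It follows that
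\begin{equation}\label{eq:green}
\sup_te^{-\kappa t}|y(t)|\le C\operatorname*{ess\,sup}_te^{-\kappa t}|\mathcal Ty(t)| .
\end{equation}
From here on, $C$ and $c$ denote positive constants that depend only on $\pi$, $s_0$ and $\kappa$.

\emph{Step 2: growth while the ages are well distributed.} Let $\rho_t$ be the $1$-Wasserstein distance between $\pi$ and the empirical law of $a_1(t),\dots,a_N(t)$. We claim that there is an $\varepsilon>0$ such that, for all $N\ge1/\varepsilon$ and $t_0\ge0$,
\begin{equation}\label{eq:growth}
\sup_{0\le t\le t_0+b}\rho_t\le\varepsilon\quad\Longrightarrow\quad\|x(t_0)\|+\|\eta(t_0)\|\ge c\,e^{\kappa t_0}.
\end{equation}

Let $\Theta=t_0+b$, and extend each $x_i$ by $1$ to negative times. Then $\eta_i(t)=x_i(t-a_i(t))$. With bars now denoting averages over the agents,
\[
\dot x_i=-\beta x_i-\lambda\bar\eta-\frac\lambda N(x_i-\eta_i).
\]
Set
\[
A_1=\max_i\max_{0\le t\le\Theta}e^{-\kappa t}|x_i(t)|\ge1,\qquad A_2=e^{-\kappa\Theta}\max_i\max_{\Theta-b\le t\le\Theta+1}|x_i(t)| .
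\]
For $t\in[0,\Theta]$, each $x_i$ is Lipschitz on $(-\infty,t]$ with constant $CA_1e^{\kappa t}$. Subtracting the averaged equation cancels $\bar\eta$ and gives $|x_i(t)-\bar x(t)|\le CA_1e^{\kappa t}/N$. These two facts, together with $\rho_t\le\varepsilon$ and $1/N\le\varepsilon$, imply
\[
|\mathcal T\bar x(t)|\le C\varepsilon A_1e^{\kappa t}\qquad\text{for almost every }t\in[0,\Theta].
\]

Let $\varphi$ equal $1$ on $[-b,\Theta]$, vanish outside $[-b-1,\Theta+1]$, and be linear in between. Put $y=\varphi\bar x$. Split $\mathcal Ty=k_0+k_1+k_2$ into its restrictions to $(-\infty,0)$, $[0,\Theta]$ and $(\Theta,\infty)$. These three pieces have the following properties.
\begin{itemize}
\item The function $k_0$ is bounded, compactly supported, and independent of $N$ and $\Theta$.
\item We have $|k_1(t)|\le C\varepsilon A_1e^{\kappa t}$.
\item The function $k_2$ is supported in $[\Theta,\Theta+b+1]$, and $|k_2|\le CA_2e^{\kappa\Theta}$.
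\end{itemize}
By~\eqref{eq:green} and the bound on $x_i-\bar x$, we have $A_1\le C(1+\varepsilon A_1+A_2)$. For small $\varepsilon$, this gives $A_1\le C(1+A_2)$.

To compute $\hat k_0(s_0)$, let $\varphi_0$ agree with $\varphi$ for $t<0$ and equal $1$ afterward. Then $\mathcal T\varphi_0=k_0+(\beta+\lambda)1_{\{t\ge0\}}$. Taking transforms at the zero $s_0$ of $\chi$ gives $\hat k_0(s_0)=-(\beta+\lambda)/s_0$. The transform of $\mathcal Ty$ also vanishes at $s_0$. Since $\kappa<\alpha$,
\[
\frac{\beta+\lambda}{|s_0|}=|\hat k_1(s_0)+\hat k_2(s_0)|\le C(\varepsilon A_1+A_2)\le C(\varepsilon+A_2).
\]
For small $\varepsilon$, this forces $A_2\ge c$. Gr\"onwall's inequality on $[t_0,t_0+b+1]$ gives $A_2e^{\kappa\Theta}\le C(\|x(t_0)\|+\|\eta(t_0)\|)$, which proves~\eqref{eq:growth}.

The cyclic schedule has $\rho_t\le b/N$ at all times, so the proof is complete in that case.

\emph{Step 3: probability that the ages stay well distributed.} Every timer resets within time $b$, the age converges in law to $\pi$, and $\pi$ has a continuous distribution function. Hence there is an $H>0$ with the following property. From any initial age, the distribution function of the age at any time $t\ge H$ is uniformly within $\varepsilon/(8b)$ of that of $\pi$. Choose $\delta\in(0,1/4]$ with $1-2\delta\ge e^{-\kappa H}$.

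Let $\mathcal B_k$ be the event that $\rho_t\le\varepsilon$ throughout $[kH,(k+1)H]$. Cover this interval by a finite grid of mesh at most $\varepsilon/8$. Since $t-a_i(t)$ is nondecreasing, any $t$ between adjacent grid points $t'<t''$ satisfies
\[
\frac1N\sum_i|a_i(t)-a_i(t')|\le2(t''-t')+\bar a(t')-\bar a(t'')\le\frac\varepsilon4+\rho_{t'}+\rho_{t''}.
\]
So $\mathcal B_k$ holds if $\rho_t\le\varepsilon/4$ at every grid point.

For $k\ge1$, the ages at a grid point are independent given $\F_{(k-1)H}$. The distance $\rho_t$ is the $L^1$ distance between distribution functions. It is therefore at most $\varepsilon/8$ plus a fluctuation whose conditional mean is at most $b/\sqrt N$. By Markov's inequality and a union bound over the grid, all large $N$ satisfy
\[
\PP(\mathcal B_k^c\mid\F_{(k-1)H})\le\delta\qquad\text{for every }k\ge1 .
\]
Stationarity gives $\PP(\mathcal B_0^c)\le\delta$ in the same way.

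Let $u_k=\PP(\mathcal B_0\cap\dots\cap\mathcal B_k)$ and $u_{-1}=1$. The events $\mathcal B_0,\dots,\mathcal B_{k-2}$ belong to $\F_{(k-1)H}$, so $u_k\ge u_{k-1}-\delta u_{k-2}$. Since $1-2\delta\ge1/2$, induction gives $u_k\ge(1-2\delta)u_{k-1}$. The hypothesis of~\eqref{eq:growth} thus has probability at least $e^{-\kappa(t_0+b+H)}$. We conclude that
\[
\E\big[\|x(t_0)\|^2+\|\eta(t_0)\|^2\big]\ge\tfrac12c^2e^{-\kappa(b+H)}\,e^{\kappa t_0},
\]
which is the required bound. \hfill$\blacksquare$

\end{document}
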